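# Critical Resistance for Zero Duality Gap in the High-Voltage Limit of Optimal Power Flow

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lavaei and Low added a token resistance to lossless transformers to certify zero duality gap for the optimal power flow (OPF) problem, and they expected small losses to be harmless. We ask how much resistance a zero duality gap needs. We answer this in the limit of high voltage, where the losses vanish, for shunt-free networks of any topology with limits on active line flows. Either the lines share one R/X ratio, or all voltage magnitudes are fixed at one value and reactive power is free. The resistive part must be connected, and the linearized (DC) OPF problem must be strictly feasible with unique positive prices. These prices determine a critical R/X ratio. If all lines are above it, the gap is zero, and if all are below it, the gap has a positive limit. Suppose that one limit binds, on a line in a loop, with shadow price $\eta$ and sending-end price $\lambda$. Then the critical ratio is at most $\ln(1+\eta/\lambda)/2\pi$, and it approaches this value in every topology when each line carries a small share of the price rise. For a single limit, we also compute the limiting gap and the effect of a small transformer resistance. With a common R/X ratio and free reactive power, the threshold holds at any voltage up to an explicit cubic error, at regular optima with positive prices and angle differences of at most 90°.**

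***Index Terms*—Congestion, duality gap, nodal prices, optimal power flow, semidefinite programming.**

## I. Introduction

The optimal power flow (OPF) problem seeks the cheapest operating point of a power network. It is nonconvex, but it has a semidefinite programming (SDP) relaxation [2]. Lavaei and Low [1] showed that the associated dual problem yields a global optimum whenever a certain matrix has the smallest possible null space. To meet this condition on the IEEE systems, they added $10^{-5}$ per unit of resistance to each lossless transformer. They also argued, starting from loss minimization, that a small power loss should not create a duality gap. They named two ways of making the loss small: raising the voltage and lowering the resistance [1, Sec. IV-D].

Sufficient conditions for zero duality gap have since been found for radial networks, resistive networks, networks with phase shifters, and certain networks with short cycles [3], [4], [6]. Failures are known as well. Tightening a line limit opens a gap in a three-bus loop [5], the outcome depends on how the limit is modeled [6], and gaps occur even in radial networks [7]. The paper [8] gives a necessary condition for exactness by counting active constraints, and [9] reports abrupt changes of the gap in simulations. To our knowledge, no earlier result locates the onset of the gap in a general meshed network in terms of resistance and congestion.

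In this paper, we ask *how much resistance a zero duality gap needs*. Under the assumptions of Section II, with positive prices and high voltage, the answer is a critical ratio $\rho^\star$ computed from the linearized OPF problem. If a single limit binds, on a line in a loop, then

$$\frac{\tanh(tK/2)}{\tan(\pi t)}\le\rho^\star\le\frac{K}{2\pi},\qquad K=\ln\Big(1+\frac{\eta}{\lambda}\Big).$$

Here $t$ is the largest share of the logarithmic price rise on one line, and the lower bound requires $t<1/2$. The bounds meet as $t\to0$, and neither involves the size or topology of the network in any other way. Thus a network with $R/X=0.1$ always tolerates a shadow price of 87% of the energy price, and little more if $t$ is small. We also give two-sided bounds for any number of binding limits.

Small losses therefore do not imply zero duality gap. Under loop congestion, lowering the R/X ratio opens the gap, and raising the voltage does not close it.

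Several ingredients come from earlier work. The reading of the dual variables as prices is developed in [1] and [10], and the persistence of a corank-one certificate under perturbation is used in [11]. Our cycle inequality is a weighted form of the discrete Wirtinger inequality [12]. Our test vectors resemble power flows with nonzero winding number [13], and the critical angle $\pi$ is the half flux quantum of magnetic Schrödinger operators [14].

Section II states the problem and the assumptions. Section III derives the high-voltage limit, and Section IV determines the resistance required. An example and conclusions follow in Sections V and VI. Two proofs are deferred to the Appendix.

*Notations:*

- $\mathrm i$: The imaginary unit.
- $\bar z$, $*$, $T$: Complex conjugate, conjugate transpose, and transpose.
- $\mathbf 1$, $e_k$: The all-ones vector and the standard basis vectors.
- $\sigma_{\mathcal S}(a):=\sup_{s\in\mathcal S}a^Ts$: The support function of a set $\mathcal S$.
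- $a\asymp b$: The ratio $a/b$ stays between two positive constants.

## II. OPF Problem: Formulation and Assumptions

Consider a connected network on the buses $1,\dots,n$, without parallel lines or shunt elements. The set $\mathcal L$ contains both orientations of each line, called *arcs*. Sums over $\{k,l\}$ count each line once. Cycles are simple and oriented, and have at least three lines.

Line $\{k,l\}$ has admittance $y_{kl}=g_{kl}-\mathrm ib_{kl}$ with $g_{kl}\ge0$ and $b_{kl}>0$. Its R/X ratio is $\rho_{kl}=g_{kl}/b_{kl}$. Let $G$ and $B$ be the Laplacian matrices with weights $g_{kl}$ and $b_{kl}$. The line flows are

$$P_{kl}+\mathrm iQ_{kl}=\bar y_{kl}\big(|V_k|^2-V_k\bar V_l\big),$$

and the total active and reactive losses are $V^*GV$ and $V^*BV$.

*Optimization 1 (OPF):* Minimize $f(p)$ over $V,p,q$ subject to

$$p_k+\mathrm iq_k=\sum_l(P_{kl}+\mathrm iQ_{kl}),\qquad p\in\mathcal P,\quad q\in\mathcal Q \tag{1a}$$
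$$Uv_k^{\min}\le|V_k|\le Uv_k^{\max} \tag{1b}$$
$$P_{kl}\le P_{kl}^{\max},\qquad\forall(k,l)\in\mathcal L. \tag{1c}$$

The cost $f$ is convex and quadratic, $\mathcal P$ is a compact box, $\mathcal Q$ is a closed box, and $U$ is the voltage rating. Flow limits may be infinite. A fixed load is an interval of length zero, so load over-satisfaction is not assumed. This is the problem of [1] without limits on apparent flows or voltage differences. Denote its optimal value by $F(U)$.

Let $x=(\lambda,\gamma,\mu,\eta)$ collect the multipliers for active power, reactive power, squared voltage magnitudes, and (1c). Throughout, $\eta\ge0$, and $\eta_{kl}=0$ if the limit is infinite. Define the *terminal prices*

$$\Lambda_{kl}:=\lambda_k+\eta_{kl}.$$

Let $A=A(x)$ be the Hermitian matrix of the form

$$V^*AV=\sum_{(k,l)\in\mathcal L}(\Lambda_{kl}P_{kl}+\gamma_kQ_{kl})+\sum_k\mu_k|V_k|^2.$$

Expanding this form gives

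$$-2A_{kl}=g_{kl}(\Lambda_{kl}+\Lambda_{lk})+b_{kl}(\gamma_k+\gamma_l)+\mathrm i\big[b_{kl}(\Lambda_{lk}-\Lambda_{kl})+g_{kl}(\gamma_k-\gamma_l)\big] \tag{2a}$$
$$2(A\mathbf 1)_k=2\mu_k+\sum_l\bar y_{kl}\big[\Lambda_{kl}-\Lambda_{lk}-\mathrm i(\gamma_k-\gamma_l)\big] \tag{2b}$$

for $(k,l)\in\mathcal L$, and $\mathbf 1^TA\mathbf 1=\sum_k\mu_k$. Put $\mathcal V:=\prod_k[(v_k^{\min})^2,(v_k^{\max})^2]$ and

$$\varphi(\lambda,\eta):=\min_{p\in\mathcal P}\{f(p)-\lambda^Tp\}-\sum_{(k,l)\in\mathcal L}\eta_{kl}P_{kl}^{\max}.$$

*Optimization 2 (Dual OPF):* Maximize

$$h_U(x):=\varphi(\lambda,\eta)-\sigma_{\mathcal Q}(\gamma)-U^2\sigma_{\mathcal V}(\mu)$$

subject to $A(x)\succeq0$.

This is the dual of [1] in complex form, with the auxiliary multipliers eliminated. Denote its value by $d(U)$, so that the duality gap is $F(U)-d(U)$.

We use the following fact from [1, Theorems 1 and 2]. The dual is strictly feasible, so $d(U)$ equals the value of the SDP relaxation in which $W\succeq0$ replaces $VV^*$, and optimal pairs satisfy $A(x)W=0$. Hence the gap is zero if an optimal $A(x)$ has nullity at most one. We call this the *nullity condition*. In the real notation of [1], it reads $\psi\le2$.

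*Optimization 3 (Linearized OPF):* Minimize $f(p)$ over $p\in\mathcal P$ and $\delta\in\mathbf R^n$ subject to $p=B\delta$ and $b_{kl}(\delta_k-\delta_l)\le P_{kl}^{\max}$ for all arcs.

This is the usual DC OPF problem, and it does not involve $G$. By convex duality, its value $F_\infty$ is the maximum of $\varphi(\lambda,\eta)$ subject to the *price equation*

$$\sum_lb_{kl}(\Lambda_{kl}-\Lambda_{lk})=0,\qquad k=1,\dots,n. \tag{3}$$

The following assumptions hold everywhere except in Lemma 1 and Section IV-D.

- **A1)** The lines with $g_{kl}>0$ connect all buses.
- **A2)** The problem belongs to one of two classes.
  - *Class A:* All lines have the same ratio $\rho$, and $\mathcal Q$ is bounded. Moreover, $0<v_k^{\min}\le1\le v_k^{\max}$, with strict inequalities for $k\ne1$.
  - *Class B:* The ratios are arbitrary, $\mathcal Q=\mathbf R^n$, and $v_k^{\min}=v_k^{\max}=1$ for all $k$.
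- **A3)** Optimization 3 has a feasible point $(p^\circ,\delta^\circ)$ satisfying the flow limits strictly, and some $q^\circ\in\mathcal Q$ has zero sum. Both $p_1^\circ$ and $q_1^\circ$ are interior to their intervals.
- **A4)** Optimization 3 has a unique dual solution $(\lambda^\star,\eta^\star)$.

## III. Dual OPF at High Voltage

Define a Hermitian matrix $H(\lambda,\eta)$ by

$$\xi^*H\xi=\sum_{\{k,l\}}\Big[\frac{g_{kl}}2(\Lambda_{kl}+\Lambda_{lk})|\xi_k-\xi_l|^2+b_{kl}(\Lambda_{kl}-\Lambda_{lk})\,\mathrm{Im}\{\xi_k\bar\xi_l\}\Big]. \tag{4}$$

Its off-diagonal entries are given by (2a) with $\gamma=0$. The entry $(H\mathbf 1)_k$ is $\mathrm i/2$ times the left side of (3), and $\mathbf 1^TH\mathbf 1=0$.

*Optimization 4 (Limiting dual):* Maximize $\varphi(\lambda,\eta)-\sigma_{\mathcal Q}(\gamma_0\mathbf 1)$ over $\lambda$, $\eta$, and a scalar $\gamma_0$, subject to $H(\lambda,\eta)+\gamma_0B\succeq0$.

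The constraint forces $H\mathbf 1=0$, which is (3). Denote the optimal value by $d_\infty$, and put $H^\star:=H(\lambda^\star,\eta^\star)$.

*Theorem 1:* Under A1–A4:

1) $F(U)\to F_\infty$ and $d(U)\to d_\infty$ as $U\to\infty$. The active and reactive losses are $O(U^{-2})$ uniformly over the feasible set of Optimization 1.
2) If $H^\star\succeq0$ has nullity one, then for all large $U$ the nullity condition holds and the gap is zero.
3) If $H^\star\not\succeq0$, then $d_\infty<F_\infty$.
4) If $\beta\sum_kq_k$ with $\beta\ge0$ is added to the cost of Optimization 1, then Parts 1–3 hold with $H+\beta B$ in place of $H$.

*Proof:* See Appendix B. □

The next lemma tests such matrices by means of cycles.

*Lemma 1:* Let $A$ be Hermitian with $A_{kl}=0$ for distinct nonadjacent buses, and let $AV=0$. Suppose that on every arc

$$-\bar V_kA_{kl}V_l=w_{kl}e^{\mathrm i\chi_{kl}},\qquad w_{kl}>0,\quad|\chi_{kl}|<\pi.$$

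Call a cycle *rising* if $\chi_{kl}>0$ on all its arcs.

1) If $\sum_C\chi_{kl}<\pi$ for every rising cycle $C$, then $A\succeq0$ and $A$ has nullity one.
2) Suppose that real numbers $\zeta_{kl}=-\zeta_{lk}$, not all zero, satisfy $\zeta_{kl}\equiv\theta_l-\theta_k\pmod{2\pi}$ for some $\theta\in\mathbf R^n$. If each nonzero $\zeta_{kl}$ lies strictly between $0$ and $2\chi_{kl}$, then $A\not\succeq0$.
3) If some arc lies on a cycle, and $\sum_C\max\{\chi_{kl},0\}>\pi$ for every cycle $C$ through that arc, then $A\not\succeq0$.

*Proof:* See Appendix A. □

*Remark 1:* For loss minimization, A3 gives $\lambda^\star=\mathbf 1$ and $\eta^\star=0$. Then $H^\star=G$, and Part 2) of Theorem 1 agrees with the expectation in [1]. The imaginary part of $H^\star$ comes entirely from congestion.

## IV. Resistance Needed for Zero Duality Gap

### A. Critical R/X Ratio

In this subsection, $(\lambda,\eta)=(\lambda^\star,\eta^\star)$ and every $\lambda_k$ is assumed positive. Define

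$$\rho^\star:=\max_{\xi\ \text{nonconstant}}\ \frac{\sum_{\{k,l\}}b_{kl}(\Lambda_{lk}-\Lambda_{kl})\,\mathrm{Im}\{\xi_k\bar\xi_l\}}{\frac12\sum_{\{k,l\}}b_{kl}(\Lambda_{kl}+\Lambda_{lk})|\xi_k-\xi_l|^2}. \tag{5}$$

By (3), adding a constant to $\xi$ changes neither sum, so $\rho^\star$ is a generalized eigenvalue on $\mathbf 1^\perp$. Conjugating $\xi$ reverses the sign of the numerator. Hence $\rho^\star\ge0$, with equality only if every line has equal terminal prices.

To estimate $\rho^\star$, put

$$u_{kl}:=\ln\frac{\Lambda_{lk}}{\Lambda_{kl}},\qquad K_{kl}:=\ln\Big(1+\frac{\eta_{kl}}{\lambda_k}\Big),\qquad K:=\sum_{(k,l)\in\mathcal L}K_{kl}.$$

The terms $\ln\lambda_k$ cancel around any cycle $C$, so

$$\sum_Cu_{kl}=\sum_C(K_{lk}-K_{kl})\le K. \tag{6}$$

Call an arc *binding* if $\eta_{kl}>0$, and let $m$ be the number of binding arcs. Sort the numbers $\ln\lambda_k$ and $\ln\Lambda_{kl}$ of these arcs as $a_1\le\dots\le a_{2m}$. The *span* of a line is the interval between $\ln\Lambda_{kl}$ and $\ln\Lambda_{lk}$.

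Among the intervals $[a_j,a_{j+1}]$ that overlap some span in positive length, let $I$ be a longest one. Let $K_0$ be its length, and let $t$ be the largest fraction of $I$ covered by a single span. If no such interval exists, put $K_0=0$.

*Theorem 2:* Assume A1–A4 and positive prices.

1) If $\rho_{kl}>\rho^\star$ on every line, then the gap is zero for all large $U$. If $\rho_{kl}<\rho^\star$ on every line, then the gap tends to a positive limit.
2) The critical ratio satisfies
$$\rho^\star\le\frac{\min\{K,\ m^2K_0\}}{2\pi}.$$
3) If $K_0>0$ and $t<1/2$, then
$$\rho^\star\ge\frac{\tanh(tK_0/2)}{\tan(\pi t)}.$$
4) If $(s,r)$ is the only binding arc and it lies on a cycle, then $K_0=K=\ln(1+\eta_{sr}/\lambda_s)$.

*Proof:* Part 1) follows from (4), (5), and Theorem 1.

For Parts 2) and 3), form $H$ with a common ratio $\rho>0$. Then $H\succeq0$ if and only if $\rho\ge\rho^\star$. Lemma 1 applies to $H$ with $V=\mathbf 1$, and (2a) gives $\chi_{kl}=\Phi(u_{kl})$, where

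$$\Phi(u):=\arctan\frac{\tanh(u/2)}{\rho}. \tag{7}$$

This function is odd and increasing. For $u>0$, it is concave and satisfies $\Phi(u)<u/(2\rho)$.

To prove Part 2), follow the logarithmic price around a rising cycle $C$, in the order $\lambda_k,\Lambda_{kl},\Lambda_{lk},\lambda_l,\dots$. This closed path ascends through each span. It descends only through intervals $[\ln\lambda_l,\ln\Lambda_{lk}]$ of binding arcs, using each at most once.

Almost every level is crossed equally often in both directions. A level inside $[a_j,a_{j+1}]$ lies in at most $\min\{j,2m-j\}$ binding intervals, and a level outside $[a_1,a_{2m}]$ lies in none. Integrating over the levels covered by spans gives

$$\sum_Cu_{kl}\le K_0\sum_{j=1}^{2m-1}\min\{j,2m-j\}=m^2K_0.$$

Together with (6), this shows that $\sum_C\chi_{kl}<\pi$ whenever $2\pi\rho\ge\min\{K,m^2K_0\}$. Part 1) of Lemma 1 then gives $H\succeq0$.

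To prove Part 3), let $\rho$ be below the stated bound, so that $\Phi(tK_0)>\pi t$. Let $\Theta(a)$ be $2\pi$ times the fraction of $I$ lying below $a$, and set

$$\theta_k:=\Theta(\ln\lambda_k),\qquad\zeta_{kl}:=\Theta(\ln\Lambda_{lk})-\Theta(\ln\Lambda_{kl}).$$

Every $\Theta(a_j)$ equals $0$ or $2\pi$, so $\zeta_{kl}\equiv\theta_l-\theta_k\pmod{2\pi}$. The choice of $I$ ensures that $\zeta\ne0$. If $\zeta_{kl}=2\pi t'>0$, then $t'\le t$ and $u_{kl}\ge t'K_0$. By concavity,

$$\chi_{kl}\ge\Phi(t'K_0)\ge\frac{t'}{t}\Phi(tK_0)>\pi t'=\frac{\zeta_{kl}}2.$$

Part 2) of Lemma 1 gives $H\not\succeq0$.

For Part 4), follow the price around a cycle through $(r,s)$. It descends through $[a_1,a_2]$ at the binding arc, and it can climb back only along spans. Hence $I=[a_1,a_2]$. ∎

*Remark 2:* The constants are sharp. Take a ring of $N$ lines with one binding arc, and choose the susceptances so that all spans have length $K/N$. By Lemma 1, $\rho^\star$ solves $N\Phi(K/N)=\pi$. It therefore equals the lower bound with $t=1/N$, and it tends to the upper bound as $N\to\infty$. In any network as in Part 4) with $K\le1$ and $t\le1/5$, the bounds differ by less than 14%.

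*Remark 3:* The constant $2\pi$ has a physical reading. On a long ring of identical lines, the profile $V_k=e^{2\pi\mathrm ik/N}$ circulates power and dissipates about $2\pi\rho$ times the circulating amount. The relaxation can add a small multiple of this profile to $W$ in order to relieve the congested line. Only the resistive loss makes this unprofitable.

The paper [6] proposes penalizing reactive generation to obtain rank-one solutions. The same argument gives a sufficient weight that is independent of the topology.

*Corollary 1:* Assume A1–A4 and positive prices. Add $\beta\sum_kq_k$ to the cost, where $\beta>\frac1{2\pi}\sum\eta_{kl}$. For all large $U$, the penalized problem has zero duality gap, and its solutions are within $O(U^{-2})$ of the optimal cost of Optimization 1.

*Proof:* Apply Lemma 1 to $H+\beta B$ with $V=\mathbf 1$. On a rising cycle, $\chi_{kl}\le(\Lambda_{lk}-\Lambda_{kl})/(2\beta)$. These bounds sum to at most $\sum\eta_{kl}/(2\beta)<\pi$. Part 4) of Theorem 1 gives zero gap. The penalty is $\beta$ times the reactive loss, so it is $O(U^{-2})$ on the whole feasible set. ∎

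### B. Size of the Gap

In this subsection and the next, only the arc $(s,r)$ has a finite limit, and $\eta$ denotes its multiplier. The solutions of (3) are $\lambda=\lambda_s\mathbf 1+\eta\hat\lambda$, where

$$B\hat\lambda=b_{sr}(e_r-e_s),\qquad\hat\lambda_s=0.$$

The maximum principle gives $0\le\hat\lambda_k\le\hat\lambda_r$, and the equation at bus $s$ gives $\hat\lambda_r\le1$. Thus the terminal prices $\hat\Lambda_{kl}$ of the pair $(\hat\lambda,1)$ lie in $[0,1]$. Put $\hat H:=H(\hat\lambda,1)$ and

$$\alpha:=\max_{\xi\ \text{nonconstant}}\frac{-\xi^*\hat H\xi}{\xi^*G\xi}.$$

This number depends only on the network and the arc. Since $H=\lambda_sG+\eta\hat H$, Theorem 1 shows that the gap at high voltage is zero if $\lambda_s^\star>\alpha\eta^\star$ and positive if $\lambda_s^\star<\alpha\eta^\star$.

*Theorem 3:* Assume A1–A4, and let $(s,r)$ carry the only finite flow limit. Then $d_\infty$ is the minimum of $f(p)$ over $p\in\mathcal P$, $\delta\in\mathbf R^n$, and $\ell\ge0$ subject to

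$$p-\ell e_s=B\delta,\qquad b_{sr}(\delta_s-\delta_r)\le P_{sr}^{\max}+\alpha\ell.$$

In Class A, there is the further constraint $\ell\le\rho\,\sigma_{\mathcal Q}(\mathbf 1)$.

*Proof:* In Class A, $B=G/\rho$. The constraint of Optimization 4 is therefore (3) together with

$$\lambda_s+\gamma_0/\rho\ge\alpha\eta. \tag{8}$$

By A3, the further constraint can be written as $\ell/\rho=\sum_kq_k$ with $q\in\mathcal Q$. Assign it the multiplier $\gamma_0$, and assign $\lambda$ and $\eta$ to the displayed constraints. Minimizing the Lagrangian over $\delta$ gives (3), and minimizing over $\ell\ge0$ gives (8). Minimizing over $p$ and $q$ gives the objective of Optimization 4. Strong duality holds because the problem is a feasible convex quadratic program with a finite value. In Class B, $\gamma_0=0$ and the variable $q$ is omitted. ∎

Thus the relaxation acts as if each unit of power discarded at bus $s$ bought $\alpha$ units of line capacity. The proof of Part 2) of Theorem 2 applies to every positive solution of (3). It gives $\alpha\le1/(e^{2\pi\rho}-1)$ whenever all ratios are at least $\rho>0$.

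### C. Transformers With Small Resistance

Consider Class B. Designate some lines as transformers and give them the ratio $\tau$. Keep all susceptances fixed, and give the other lines fixed positive conductances. The *regions* are the components that remain when the transformers are removed. By (3), the skew-symmetric matrix

$$J_{kl}:=b_{kl}(\hat\Lambda_{kl}-\hat\Lambda_{lk}),$$

taken as zero off the lines, satisfies $J\mathbf 1=0$. It is the loop flow that a phase shifter on the line $\{s,r\}$ would induce.

*Theorem 4:* In this setting, the following hold as $\tau\to0$.

1) If $J$ carries a nonzero net flow between some two regions, then $\alpha\asymp\tau^{-1}$.
2) Otherwise, if $\sum_{l\in\mathcal R}J_{kl}\ne0$ for some bus $k$ and region $\mathcal R$, then $\alpha\asymp\tau^{-1/2}$.
3) Otherwise, $\alpha$ stays bounded.

*Proof:* Write $\xi=a+\mathrm ia'$ with real $a,a'\perp\mathbf 1$. In formula (4) for $\hat H$, the first terms sum to a number between $0$ and $\xi^*G\xi$. The second terms sum to $a'^TJa$. Hence $S-1\le\alpha\le S$, where

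$$S:=\frac12\max_{a,a'\ne0}\frac{a'^TJa}{\sqrt{(a^TGa)(a'^TGa')}}.$$

Split $\mathbf 1^\perp$ into the subspace $E_0$ of vectors that are constant on each region and its orthogonal complement $E_1$. Let $G_0$ be the value of $G$ at $\tau=0$. For small $\tau$,

$$\tfrac12G_0+\tau B\preceq G\preceq G_0+\tau B.$$

Therefore $a^TGa\asymp\tau\|a_0\|^2+\|a_1\|^2$, where $a_0$ and $a_1$ are the components of $a$. In terms of the corresponding blocks of $J$, the quantity $S$ lies between two constant positive multiples of

$$\tau^{-1}\|J_{00}\|+\tau^{-1/2}\|J_{10}\|+\|J_{11}\|.$$

The three cases are, in order, $J_{00}\ne0$, then $J_{00}=0\ne J_{10}$, and then $J_{00}=0=J_{10}$. ∎

Adding a small resistance makes the resistive graph connected, as intended in [1]. In the first two cases, however, the tolerated value of $\eta/\lambda_s$ is only of order $\tau$ or $\sqrt\tau$.

### D. Finite Voltage With No Reactive-Power Constraints

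We now drop A1–A4. Let $\mathcal Q=\mathbf R^n$, and let all lines have the same ratio $\rho>0$. The voltage rating and the voltage limits are arbitrary. Shunt elements are allowed, since they affect only the diagonal of $A$.

Consider a Karush-Kuhn-Tucker (KKT) point with positive prices $\lambda_k$ and voltages $V_k=|V_k|e^{\mathrm i\vartheta_k}\ne0$. Suppose that the real numbers $\vartheta_k$ differ by at most $\pi/2$ across each line. Define $u_{kl}$ and $K$ from its multipliers as in Section IV-A, and put

$$D:=\frac{1+\rho^{-2}}{12}\max_C\sum_C|u_{kl}|^3,$$

with $D=0$ for a tree. Call the point *regular* if the gradients of the equality constraints and active inequalities are linearly independent. An interval of length zero counts as one equality.

*Theorem 5:* The following hold at such a KKT point.

1) If $K+D<2\pi\rho$, then the point is globally optimal and the gap is zero.
2) Suppose that the point is regular, exactly one arc is binding, and this arc lies on a cycle. If $K-D>2\pi\rho$, then the dual value is strictly below the cost of the point. In particular, the gap is positive if the point is globally optimal.

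*Proof:* The KKT conditions give $\gamma=0$ and $AV=0$. Lemma 1 applies with $\chi_{kl}=\Phi(u_{kl})+\vartheta_l-\vartheta_k$. For $a\ge0$, both $\tanh a$ and $\arctan a$ lie in $[a-a^3/3,a]$. It follows that

$$|2\rho\,\Phi(u)-u|\le(1+\rho^{-2})|u|^3/12,$$

and hence $|2\rho\sum_C\chi_{kl}-\sum_Cu_{kl}|\le D$ on every cycle.

In Part 1), (6) and Lemma 1 give $A\succeq0$. The multipliers are then dual feasible, and their dual value equals the cost by the KKT conditions.

In Part 2), let $(s,r)$ be the binding arc. Every cycle through $(r,s)$ has $\sum_Cu_{kl}=K$, so $\sum_C\chi_{kl}>\pi$. Part 3) of Lemma 1 gives a vector $\xi$ with $\xi^*A\xi<0$.

Evaluate the relaxed constraints at $W=V'V'^*+\varepsilon\xi\xi^*$. By regularity and the implicit function theorem, $(V',p',q')$ can be chosen as a smooth function of $\varepsilon$, starting from the given point, so that all equalities and active inequalities remain tight. This curve is feasible for the relaxation when $\varepsilon\ge0$ is small. Along it, the cost equals the Lagrangian, whose derivative at $\varepsilon=0$ is $\xi^*A\xi<0$ by stationarity. Weak duality completes the proof. ∎

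## V. Power System Example

Consider a Class B ring of ten lines with equal susceptances. The adjacent buses $s$ and $r$ have generators with marginal costs $1$ and $c>1$, each with output range $[0,10]$. The only load is 2 units at bus $r$, and the only flow limit is $P_{sr}\le1$. Assumptions A1–A4 hold with $s$ as bus 1.

The direct line carries 90% of any transfer from $s$ to $r$. Therefore

$$\lambda_s^\star=1,\qquad\eta^\star=\frac{c-1}{0.9},\qquad F_\infty=2+0.8\,\eta^\star.$$

The terminal prices rise around the ring in ten equal steps. Let $\rho_j$ be the ratio of the $j$th line in this order. By Lemma 1, the critical shadow price $1/\alpha$ solves

$$\sum_{j=1}^{10}\arctan\frac{\eta}{\rho_j\,(20+(2j-1)\eta)}=\pi.$$

Theorem 3 gives $d_\infty=2+0.8\min\{\eta^\star,1/\alpha\}$.

- If every $\rho_j=0.1$, then $1/\alpha\approx0.92$, close to the universal value $e^{0.2\pi}-1\approx0.87$. The gap at high voltage opens at $c\approx1.83$.
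- For the same ring with $c=3$, we have $F_\infty\approx3.78$ and $d_\infty\approx2.74$. The gap tends to about 28% of the cost, although the losses tend to zero and all prices are positive.
- If two of the lines are transformers with $\tau=10^{-4}$, then $1/\alpha\approx0.03$. This corresponds to a resistance of $10^{-5}$ on a reactance of $0.1$ per unit, and it is Case 2) of Theorem 4. The gap now opens at $c\approx1.03$.

## VI. Conclusion

For the two classes of problems studied here, with positive prices and high voltage, zero duality gap is governed by a critical R/X ratio. Computing it takes one linearized OPF problem and one eigenvalue. With a single congested line in a loop, and a price rise spread over many lines, the gap opens when $1+\eta/\lambda$ passes approximately $e^{2\pi R/X}$.

The high-voltage theorems do not estimate how large $U$ must be. They also do not cover line charging, apparent-power limits, or unequal R/X ratios combined with reactive limits. Theorem 5 removes the high-voltage and shunt restrictions when the ratio is uniform and reactive power is free, but it uses the prices of a given KKT point.

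## Appendix

### A. Proof of Lemma 1

The hypothesis $w_{kl}>0$ implies that no $V_k$ vanishes. Multiplying row $k$ of $AV=0$ by $\bar V_k$ gives

$$A_{kk}|V_k|^2=\sum_lw_{kl}\cos\chi_{kl},\qquad\sum_lw_{kl}\sin\chi_{kl}=0. \tag{9}$$

Hence the value of the form $A$ at the vector $(V_k\xi_k)_k$ is

$$\sum_{\{k,l\}}w_{kl}\Big[\cos\chi_{kl}\,(|\xi_k|^2+|\xi_l|^2)-2\,\mathrm{Re}\{e^{\mathrm i\chi_{kl}}\bar\xi_k\xi_l\}\Big]. \tag{10}$$

*Proof of Part 1):* For $0<\chi<\pi$, define

$$E_\chi(a,a'):=\frac{\cos\chi\,(|a|^2+|a'|^2)-2\,\mathrm{Re}\{e^{\mathrm i\chi}\bar aa'\}}{\sin\chi}.$$

If $\chi,\chi'>0$ and $\chi+\chi'<\pi$, completing the square gives

$$E_\chi(a,z)+E_{\chi'}(z,a')=E_{\chi+\chi'}(a,a')+\frac{\sin(\chi+\chi')}{\sin\chi\,\sin\chi'}\,|z-z_0|^2, \tag{11}$$

where

$$z_0=\frac{a\,e^{-\mathrm i\chi}\sin\chi'+a'e^{\mathrm i\chi'}\sin\chi}{\sin(\chi+\chi')}.$$

Note that $E_\chi(a,a)=0$, and that $z_0=a$ when $a'=a$.

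Use (11) to merge the arcs of a rising cycle $C$ one at a time. This writes $\sum_CE_{\chi_{kl}}(\xi_k,\xi_l)$ as a sum of squares with positive coefficients. If the sum vanishes, then reading the squares in reverse order shows that $\xi$ is constant on $C$.

By (9), the numbers $w_{kl}\sin\chi_{kl}$ form a circulation, which is positive exactly on the arcs with $\chi_{kl}>0$. Decompose it into flows of sizes $j_C>0$ around rising cycles. Then (10) equals

$$\sum_Cj_C\sum_{(k,l)\in C}E_{\chi_{kl}}(\xi_k,\xi_l)+\sum_{\{k,l\}:\ \chi_{kl}=0}w_{kl}|\xi_k-\xi_l|^2.$$

This is nonnegative. It vanishes only if $\xi$ agrees across every line, that is, only if $\xi$ is constant. ■

*Proof of Part 2):* Take $\xi_k=e^{-\mathrm i\theta_k}$. The term of line $\{k,l\}$ in (10) becomes

$$2w_{kl}\big[\cos\chi_{kl}-\cos(\chi_{kl}-\zeta_{kl})\big].$$

It is zero if $\zeta_{kl}=0$. Otherwise it is negative, because $|\chi_{kl}-\zeta_{kl}|<|\chi_{kl}|<\pi$. ■

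*Proof of Part 3):* Let $(r,s)$ be the given arc, and give every arc the length $\chi_{kl}^+:=\max\{\chi_{kl},0\}$. Let $d_k$ be the distance from $s$ to $k$ after the line $\{r,s\}$ is deleted. By hypothesis, $L:=d_r+\chi_{rs}^+>\pi$.

Put $\theta_k=2\pi d_k/L$, and let $\zeta_{kl}=\theta_l-\theta_k$ on the remaining lines. On the deleted line, let

$$\zeta_{rs}=-\zeta_{sr}=2\pi\chi_{rs}^+/L=2\pi+\theta_s-\theta_r.$$

Then $\zeta_{kl}\le(2\pi/L)\chi_{kl}^+$ on every arc, and $2\pi/L<2$. By antisymmetry, each nonzero $\zeta_{kl}$ lies strictly between $0$ and $2\chi_{kl}$. The sum of $\zeta$ around a cycle through $(r,s)$ is $2\pi$, so $\zeta\ne0$. Part 2) applies. ■

### B. Proof of Theorem 1

We include the penalty $\beta\ge0$ throughout, which proves Part 4) along with the others. Since $\sum_kq_k=V^*BV$, the dual constraint becomes $A(x)+\beta B\succeq0$. The dual remains strictly feasible, as is seen by taking every $\mu_k$ large. The nullity condition for this matrix therefore still implies zero gap.

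*Step 1 (primal limit):* Write $V_k=V_1e^{z_k}$ with $z_1=0$. In Class B, $z$ is imaginary. For small $z$,

$$P_{kl}+\mathrm iQ_{kl}=|V_1|^2\big[\bar y_{kl}(\bar z_k-\bar z_l)+O(\|z\|^2)\big]. \tag{12}$$

The real part of the linear term is $b_{kl}(\delta_k-\delta_l)$. Here $\delta=|V_1|^2\,\mathrm{Re}\{(\rho+\mathrm i)\bar z\}$ in Class A, and $\delta=|V_1|^2\,\mathrm{Im}\{z\}$ in Class B.

Let $\Psi(z)$ be the vector of injections at buses $2,\dots,n$, divided by $|V_1|^2$. Use complex injections in Class A and active injections in Class B. The matrix $B$ is invertible once its first row and column are deleted. By (12), $\Psi$ is therefore a local diffeomorphism at $0$.

At any feasible point, $V^*GV=\sum_kp_k$ is bounded independently of $U$. By A1 and (1b), we may take $z=O(U^{-1})$. Since $\Psi(z)=O(U^{-2})$, this improves to $z=O(U^{-2})$. The losses are thus $O(U^{-2})$. Moreover, $(p,\delta)$ is bounded and satisfies the constraints of Optimization 3 up to $O(U^{-2})$. Hence $\liminf F(U)\ge F_\infty$.

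Conversely, take a convex combination $p$ of an optimum of Optimization 3 and $p^\circ$, with positive weight on $p^\circ$. Set $V_1=U$. Use $\Psi^{-1}$ to realize $p_k$, and in Class A also $q_k^\circ$, at every bus $k\ne1$. As $U\to\infty$, the flows and the constrained injections at bus 1 tend to values strictly within their limits, and $|V_k|/U\to1$. The point is therefore feasible for large $U$, and its cost tends to $f(p)$. Letting the weight on $p^\circ$ tend to zero gives $F(U)\to F_\infty$.

*Step 2 (dual points with no voltage term):* Since $\mathbf 1\in\mathcal V$, every dual feasible $x$ satisfies

$$\sigma_{\mathcal V}(\mu)\ge\sum_k\mu_k=\mathbf 1^T(A+\beta B)\mathbf 1\ge0. \tag{13}$$

We claim that if also $\sigma_{\mathcal V}(\mu)=0$ and $\sigma_{\mathcal Q}(\gamma)<\infty$, then for some $\gamma_0$,

$$\gamma=\gamma_0\mathbf 1,\qquad A(x)=H(\lambda,\eta)+\gamma_0B. \tag{14}$$

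Indeed, equality in (13) gives $A\mathbf 1=0$. In Class B, $\gamma=0$. In Class A, equality in (13) forces $\mu_k=0$ for $k\ne1$, and hence $\mu=0$. Dividing (2b) by $\rho+\mathrm i$ and taking imaginary parts gives $B\gamma=0$, so $\gamma$ is constant. In both classes, the two matrices in (14) have the same off-diagonal entries, and their row sums have zero real part. They are therefore equal.

Conversely, let $(\lambda,\eta,\gamma_0)$ be feasible for Optimization 4 with a finite objective, and choose $\gamma$ and $\mu$ so that (14) holds. Then (3) holds and $A\mathbf 1=0$, so $\sum_k\mu_k=0$. In Class A, (2b) gives $\mu=0$. Thus $\sigma_{\mathcal V}(\mu)=0$ in both classes, and $d(U)\ge d_\infty$ for every $U$.

*Step 3 (bounded multipliers):* The point $x=0$ is dual feasible, with value $\varphi(0,0)$. We claim that the feasible points with $h_U(x)\ge\varphi(0,0)$ are bounded uniformly for all large $U$.

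Otherwise, there are such points $x_j$ with $U_j\to\infty$ and $\|x_j\|\to\infty$. Let $x$ be a limit point of $x_j/\|x_j\|$, so that $\|x\|=1$ and $A(x)\succeq0$. Divide the inequality $h_{U_j}(x_j)\ge\varphi(0,0)$ by $\|x_j\|$. The cost is bounded on $\mathcal P$, and support functions are lower semicontinuous and bounded below on bounded sets. Using (13), we obtain $\sigma_{\mathcal V}(\mu)=0$ and

$$\sigma_{\mathcal P}(\lambda)+\sum\eta_{kl}P_{kl}^{\max}+\sigma_{\mathcal Q}(\gamma)\le0.$$

Step 2, with $\beta=0$, gives (14) and hence (3). Put $P_{kl}^\circ:=b_{kl}(\delta_k^\circ-\delta_l^\circ)$. Equation (3) implies $\lambda^Tp^\circ+\sum\eta_{kl}P_{kl}^\circ=0$, and (14) implies $\gamma^Tq^\circ=0$. Therefore

$$\big[\sigma_{\mathcal P}(\lambda)-\lambda^Tp^\circ\big]+\sum\eta_{kl}\big(P_{kl}^{\max}-P_{kl}^\circ\big)+\big[\sigma_{\mathcal Q}(\gamma)-\gamma^Tq^\circ\big]\le0.$$

All three terms are nonnegative, so all vanish. By A3, $\eta=0$, $\lambda_1=0$, and $\gamma_0=0$. Then (3) gives $\lambda=0$, and (14) gives $\mu=0$. This contradicts $\|x\|=1$.

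*Step 4 (dual limit):* By Step 3, dual solutions $x_U$ exist for large $U$ and are bounded. It follows that $U^2\sigma_{\mathcal V}(\mu_U)$ is bounded. Every limit point as $U\to\infty$ therefore has $\sigma_{\mathcal V}(\mu)=0$, and it gives a feasible point of Optimization 4 by Step 2. By (13),

$$d_\infty\le d(U)\le\varphi(\lambda_U,\eta_U)-\sigma_{\mathcal Q}(\gamma_U).$$

Passing to convergent subsequences shows that $d(U)\to d_\infty$ and that every limit point solves Optimization 4. This completes Part 1).

*Step 5 (the two alternatives):* Every feasible point of Optimization 4 satisfies (3), so $\varphi(\lambda,\eta)\le F_\infty$. By A3, $\sigma_{\mathcal Q}(\gamma_0\mathbf 1)>0$ unless $\gamma_0=0$. By A4, the objective can therefore equal $F_\infty$ only at $(\lambda^\star,\eta^\star,0)$.

If $H^\star+\beta B\not\succeq0$, this point is infeasible. Since the maximum is attained by Step 4, $d_\infty<F_\infty$. This proves Part 3).

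If $H^\star+\beta B\succeq0$, this point is the unique solution of Optimization 4. By (14), $A(x_U)+\beta B\to H^\star+\beta B$. When the limit has nullity one, the matrices $A(x_U)+\beta B$ have nullity at most one for all large $U$. This proves Part 2). ■
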